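\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumptions}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\RSU}{\mathcal{R}_{\leq}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Hm}{\mathcal{H}^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inter}{\operatorname{int}}
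\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dH}{\operatorname{d}_H}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The minimum time function: error estimates in the mean]
{The Minimum Time Function Via Reachable Sets of Linear Control Systems:
Bounded Variation and Sharp Error Estimates in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the minimum time function of a linear control system with convex
compact target and control sets, truncated at a finite horizon, always has
bounded variation. Neither controllability nor monotonicity of the reachable
sets is needed, and convex state constraints are allowed. Outer approximations
of the reachable sets with Hausdorff error $\eps$, as well as convex ones that
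move with bounded speed, determine this possibly discontinuous function up to
$O(\eps)$ in $L^1$. For systems with $C^{1,1}$ coefficients and no state
constraints this yields a fully discrete method of second order in time. If the
target is the origin, the control set is a neighborhood of zero and Kalman's
rank condition holds with index $k\ge2$, we show that the gradient lies in weak
$L^{k/(k-1)}$ and that convex approximations give an $L^q$-error
$O(\eps^{\min\{1,1/k+1/q\}})$, with a logarithmic factor for $q=k/(k-1)$. For
every $k\ge 2$, a time-invariant system with three inputs shows that both
statements are optimal.
\end{abstract}

\maketitle

\section{Introduction}

Reachable sets and minimum time functions describe the same object in two ways.
The points from which a target can be reached within time $t$ form a sublevel
set of the minimum time function $T$. This set is the union of the backward
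reachable sets $\cR(s)$ with fixed end times $s\le t$. For linear control
systems each $\cR(s)$ is convex and can be computed from support functions and
supporting points by set-valued quadrature or Runge--Kutta methods, see
e.g.~\cite{BLem,V,BBCG}. The union, however, need not be convex, and $T$ can be
discontinuous.

Baier and Le \cite{BL1,BL2,BL3} proposed to reconstruct $T$ from such
approximations. They assume that the reachable sets are strictly expanding. If
these sets are computed with Hausdorff error $O(h^p)$ and $T$ is H\"older
continuous with exponent $1/k$, they obtain the uniform error
$O(\Delta_\Gamma^{1/k}+h^{p/k})$, where $\Delta_\Gamma$ is the mesh size of a
triangulation. Two questions remain. The first is whether there is an error
estimate without the expansion property, which fails already for a point target
that is not an equilibrium. Examples without this property are computed
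in~\cite{BL2}, where their treatment is named as a goal of further work. The
second question is to what extent the division of the order by $k$ is real.

The same difficulties arise for schemes based on the Hamilton--Jacobi--Bellman
equation. The error estimates in \cite{BF,CL} rest on controllability
conditions. For discontinuous value functions, convergence in a generalized
sense is studied in~\cite{BBF}, and $L^1$-error estimates in one space
dimension are given in~\cite{BFZ}.

The regularity theory also starts from controllability. Colombo, Marigonda and
Wolenski \cite{CMW} treat linear systems with convex target. Essentially under
the hypothesis that $T$ is continuous, they show that its epigraph has positive
reach, so that $T$ has locally bounded variation. Colombo, Nguyen and Nguyen
\cite{CNN} prove that $T$ is locally in $SBV$, and hence in $W^{1,1}$, for
normal linear systems with the origin as target. Perimeter estimates for
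reachable sets and for moving fronts are known under interior ball or interior
cone conditions \cite{CC,BCLM}. Such conditions also cover convex reachable
sets which contain balls of a fixed radius. They give nothing for
lower-dimensional sets, and their constants degenerate as the sets become thin.

In this article we answer both questions by measuring the error in the mean.
Throughout, $T$ is truncated at a finite time $t_f$. Our first result concerns
every linear system with integrable coefficients, convex compact target and
control sets, and a closed convex state constraint. We show that $T$ has
bounded variation and that
\[
  \norm{T-\widetilde T}_{L^1(\R^n)}\le C\eps
\]
if $\widetilde T$ is obtained from approximate reachable sets with Hausdorff
error $\eps$. The approximations must either contain the exact sets, or be
convex and move with bounded speed (Theorem~\ref{thm:L1}). The constant depends
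only on $n$, $t_f$ and bounds for the size and the speed of the sets. In
particular, no measure of controllability enters. For $C^{1,1}$ coefficients
and no state constraints we derive a fully discrete method of second order in
time, although $T$ may jump (Theorem~\ref{thm:alg}). The first result also
holds for nonlinear systems with bounded velocities, provided that their
reachable sets for fixed end times have uniformly positive reach.

Our second result concerns the classical situation. The target is the origin,
there is no state constraint, the convex compact control set contains zero in
its interior, and Kalman's rank condition holds with index $k\ge2$. We prove
that $\nabla T$ belongs to weak $L^{k/(k-1)}$, and that every convex
approximation with Hausdorff error $\eps$ satisfies
\[
  \norm{T-\widetilde T}_{L^q(\R^n)}\le C\eps^{\min\{1,\frac1k+\frac1q\}}
  \qquad\Big(1\le q\le\infty,\ q\ne\frac{k}{k-1}\Big),
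\]
with an additional logarithm at the excluded exponent (Theorem~\ref{thm:Lq}).
Thus order reduction can occur only for $q\ge k/(k-1)$. For each $k$ we
construct a time-invariant system for which $\nabla T\notin L^{k/(k-1)}$ and
for which the set-valued midpoint rule attains all these bounds, including the
logarithm (Theorem~\ref{thm:sharp}).

The proofs use classical facts of convex geometry. The first result combines
the submodularity of the boundary area with the fact that a convex set has the
least boundary area among its supersets. Together they show that a moving
convex set enlarges the perimeter of the region it has swept at a bounded rate.
The second result uses the growth of surface area measures under Minkowski
addition. A single measure on the sphere then controls all reachable sets at
once, and the estimate reduces to one for functions of time alone.

The article is organized as follows. Section~2 recalls the geometric tools and
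fixes the assumptions. Section~3 begins with the perimeter estimate and its
consequences for $T$, and continues with the fully discrete method. Its last
two subsections contain the estimates under the rank condition and the proof of
their sharpness.

\section{Preliminaries}

Let $n\ge2$. We write $\cC(\R^n)$ for the nonempty convex compact subsets of
$\R^n$, $S_{n-1}$ for the unit sphere, $\omega_n$ for the volume of the unit
ball and $\dH$ for the Hausdorff distance. The closed $s$-neighborhood of a
point or compact set $K$ is $B_s(K)$, with $B_s(\emptyset)=\emptyset$. For
$K\in\cC(\R^n)$, the support function is
$\delta^*(l,K)=\max_{x\in K}\scal lx$, and $y(l,K)$ denotes any point at which
the maximum is attained. Lebesgue measure is denoted by $|E|$, and
$\norm{\cdot}_q$ is the norm of $L^q(\R^n)$. For compact $E$ we put
\[
  a(E):=\Hm(\partial E).
\]
The perimeter $\Per(E)$ in the sense of De Giorgi satisfies $\Per(E)\le a(E)$
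and is lower semicontinuous under convergence in measure. For these facts and
for the coarea formula in $BV$ we refer to \cite[Chap.~3]{AFP}.

A compact set has \emph{reach at least $r$} if every point at distance less
than $r$ from it has a unique nearest point in it. Convex sets have this
property with $r=\infty$.

\begin{Proposition}[{\cite[Secs.~4, 5]{Fed}, \cite[Secs.~4.2, 5.1]{Sch}}]
\label{prop:parallel}
Let $K\ne\emptyset$ be compact with reach at least $r\in(0,\infty]$.
\begin{enumerate}
\item[(a)] The function $v(s)=|B_s(K)|$ is a polynomial of degree at most $n$
on $[0,r)$, and $v'(s)=a(B_s(K))$ for $0<s<r$. If $K\subset B_\varrho(0)$ is
convex, then
\[
  v'(s)\le n\omega_n(\varrho+s)^{n-1},\qquad
  v''(s)\le n(n-1)\omega_n(\varrho+s)^{n-2}.
\]
\item[(b)] Let $0<s<s+d<r$. The metric projection onto $B_s(K)$ is
single-valued on $B_{s+d}(K)$ and has Lipschitz constant $1+d/(r-s-d)$ there.
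For each $z\in\partial B_s(K)$ there is a unit vector $\nu$ such that, for
$0\le\tau<r-s$, the point $z+\tau\nu$ has distance $s+\tau$ from $K$ and is
projected onto $z$.
\end{enumerate}
\end{Proposition}

The \emph{surface area measure} $\mu_K$ of $K\in\cC(\R^n)$ is a finite measure
on $S_{n-1}$. For a polytope with interior points it consists of atoms at the
outer normals of the facets, and their masses are the areas of these facets.

\begin{Proposition}[{\cite[Secs.~4.2, 5.1]{Sch}}]\label{prop:area}
The measure $\mu_K$ depends weakly continuously on $K$. Moreover,
$\mu_K\le\mu_{K+K'}$ for all $K,K'\in\cC(\R^n)$.
\end{Proposition}

The inequality holds because $\mu_{K+K'}$ is the sum of $\mu_K$ and of mixed
area measures, which are nonnegative. We also use the cancellation law: for
$K,K'\in\cC(\R^n)$, the inclusion $B_\eps(K)\subset B_\eps(K')$ implies
$K\subset K'$. The discretization in space is based on the following estimate.

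\begin{Proposition}[{\cite[Proposition~3.4]{BBCG}}]\label{prop:dirs}
Let $K\in\cC(\R^n)$, and let $S^\Delta\subset S_{n-1}$ be finite with
$\dH(S^\Delta,S_{n-1})\le\Delta$. Then
\[
  \dH\big(K,\co\{y(l,K):l\in S^\Delta\}\big)\le2\diam(K)\,\Delta .
\]
\end{Proposition}

We fix a time interval $I=[0,t_f]$. The following notion allows us to treat
exact and approximate reachable sets together.

\begin{Definition}
A \emph{tube} is a family $\cR=(\cR(t))_{t\in I}$ of possibly empty subsets of
$\R^n$ with compact graph. We put $\RSU(t)=\bigcup_{s\le t}\cR(s)$ and define
the (truncated) \emph{minimum time function} of the tube by
\[
  T(x):=\min\big(\{t\in I: x\in\cR(t)\}\cup\{t_f\}\big).
\]
The function belonging to a tube $\tR$ is denoted by $\widetilde T$. The one
belonging to the tube $(B_\eps(\cR(t)))_{t\in I}$ is
$T^\eps(x)=\min_{B_\eps(x)}T$.
\end{Definition}

The sets $\RSU(t)$ are compact, and $\{T\le t\}=\RSU(t)$ for $t<t_f$. Hence
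\begin{equation}\label{eq:layer}
  t_f-T=\int_0^{t_f}\mathbf 1_{\RSU(t)}\,dt,\qquad
  T-T^\eps=\int_0^{t_f}\mathbf 1_{B_\eps(\RSU(t))\setminus\RSU(t)}\,dt .
\end{equation}

Consider now the linear control system
\begin{equation}\label{eq:sys}
  \dot y(t)=A(t)y(t)+B(t)u(t),\qquad u(t)\in U,\quad y(t)\in X,\quad
  y(0)\in\cS .
\end{equation}
The matrices $A(\cdot)$ and $B(\cdot)$ are integrable on $I$, the controls are
measurable, $U\in\cC(\R^m)$, $\cS\in\cC(\R^n)$, and $X\supset\cS$ is closed and
convex. Let $\cR(t)$ be the set of end points of the solutions on $[0,t]$. As
in~\cite{BL1}, we regard \eqref{eq:sys} as the time-reversed system. For
constant coefficients, $T(x)$ is thus the least time in which
$\dot y=-Ay-Bu$ can steer $x$ to the target $\cS$ within $X$, truncated at
$t_f$. If $X=\R^n$ and $\Phi$ solves $\dot\Phi=A\Phi$, $\Phi(0)=I_n$, then in
terms of Aumann's integral
\begin{equation}\label{eq:aumann}
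  \cR(t)=\Phi(t)\Big(\cS+\int_0^t\Phi(s)^{-1}B(s)U\,ds\Big).
\end{equation}

Only the following properties are used in the first part of Section~3.

\begin{Assumption}\label{ass}
The tube $\cR$ satisfies (i), (ii), and one of (iii) and (iii)$'$.
\begin{enumerate}
\item[(i)] $\cR(t)\subset B_\varrho(0)$ for all $t\in I$, where $\varrho>0$.
\item[(ii)] There is a continuous nondecreasing function $\ell$ with
$\ell(0)=0$ and $\ell(t_f)\le L$ such that
$\cR(t)\subset B_{\ell(t)-\ell(s)}(\cR(s))$ for $s\le t$.
\item[(iii)] Every $\cR(t)$ is convex.
\item[(iii)$'$] Every nonempty $\cR(t)$ has reach at least $r$, where
$0<r<\infty$.
\end{enumerate}
\end{Assumption}

\begin{Proposition}\label{prop:linear}
The reachable sets of \eqref{eq:sys} form a tube satisfying (i), (ii) and
(iii). The constants $\varrho$ and $L$ depend only on upper bounds for
$\int_I\norm A$, $\int_I\norm B$, $\max_U\norm u$ and $\max_\cS\norm x$.
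\end{Proposition}

\begin{proof}
Gronwall's inequality gives (i). The solutions on $I$ without the state
constraint form a convex compact subset of $C(I,\R^n)$. As $X$ is closed and
convex, the graph of $\cR$ is compact and (iii) holds. A solution on $[0,t]$
restricts to a solution on $[0,s]$. This gives (ii) with
$\ell(t)=\int_0^t(\varrho\norm A+\norm B\max_U\norm u)$.
\end{proof}

\begin{Remark}\label{rem:examples}
For time-varying coefficients one may instead ask for the least time needed to
reach $\cS$ from $x$, starting at time $0$. With $X=\R^n$ this leads to the
tube $\Phi(t)^{-1}\cS-\int_0^t\Phi(s)^{-1}B(s)U\,ds$. It also satisfies
(i)--(iii), since $\Phi^{-1}$ is absolutely continuous.

Property (ii) holds for the reachable sets of any nonlinear system with bounded
velocities. For such systems the essential hypothesis is (iii) or (iii)$'$.
\end{Remark}

\section{Regularity and approximation of the minimum time function}

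\subsection{Perimeter of the reachable set up to a given time}

The union $\RSU(t)$ can have holes, cusps and lower-dimensional parts. We
estimate its perimeter by building it up in small steps. The next lemma shows
that the cost of one step does not depend on what has been built before.

\begin{Lemma}\label{lem:step}
Let $K\subset B_\varrho(0)$ be nonempty and compact, $s>0$, $d\ge0$, and let
$E\supset B_s(K)$ be compact. If $K$ is convex, then
\begin{equation}\label{eq:step}
  a\big(E\cup B_{s+d}(K)\big)\le a(E)+\gamma d
\end{equation}
with $\gamma=n(n-1)\omega_n(\varrho+s+d)^{n-2}$. If $K$ has reach at least
$r<\infty$ and $s+d\le r/2$, then \eqref{eq:step} holds with a constant
$\gamma$ depending only on $n$, $\varrho$ and $r$.
\end{Lemma}

\begin{proof}
We may assume $d>0$ and $a(E)<\infty$. Write $K_s=B_s(K)$ and
$F=E\cap K_{s+d}$. For closed sets $E_1,E_2$, the boundaries of $E_1\cup E_2$
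and of $E_1\cap E_2$ are contained in $\partial E_1\cup\partial E_2$, and their
common points belong to $\partial E_1\cap\partial E_2$. Therefore
\begin{equation}\label{eq:submod}
  a(E\cup K_{s+d})+a(F)\le a(E)+a(K_{s+d}).
\end{equation}

We have $K_s\subset F\subset K_{s+d}$. Let $z\in\partial K_s$ and take $\nu$
from Proposition~\ref{prop:parallel}(b). The last point of the segment
$z+[0,d]\nu$ which lies in $F$ belongs to $\partial F$, and it is projected
onto $z$. So the projection onto $K_s$ maps $\partial F$ onto a set containing
$\partial K_s$. It follows that
\[
  a(K_s)\le\Lambda^{n-1}a(F),
\]
where $\Lambda=1$ in the convex case and $\Lambda=1+2d/r$ otherwise. With
$v(s)=|K_s|$, we obtain from \eqref{eq:submod}
\[
  a(E\cup K_{s+d})-a(E)\le v'(s+d)-v'(s)+(1-\Lambda^{1-n})\,v'(s).
\]
In the convex case the last term vanishes and
Proposition~\ref{prop:parallel}(a) gives the claim. In the other case $v$ is a
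polynomial of degree at most $n$ with values in $[0,\omega_n(\varrho+r)^n]$ on
$[0,r)$. Hence $v'$ and $v''$ are bounded there in terms of $n,\varrho,r$.
Since $1-\Lambda^{1-n}\le2(n-1)d/r$, the claim follows again.
\end{proof}

\begin{Theorem}\label{thm:per}
Let Assumptions~\ref{ass} be fulfilled. Put $s_0=\varrho$ under (iii) and
$s_0=r/4$ under (iii)$'$. Then
\begin{equation}\label{eq:per}
  \Per\big(B_s(\RSU(t))\big)\le\kappa,\qquad
  \big|B_s(\RSU(t))\setminus\RSU(t)\big|\le\kappa s
\end{equation}
for all $t\in I$ and $0\le s\le s_0$. Under (iii) one can take
\[
  \kappa=n\omega_n(2\varrho)^{n-2}\big(2\varrho+(n-1)L\big).
\]
Under (iii)$'$ the constant $\kappa$ depends only on $n,\varrho,L$ and $r$.
\end{Theorem}

\begin{proof}
If $\cR(0)$ is empty, then so are all $\cR(t)$ by (ii). Otherwise fix $t$ and
$0<s\le s_0$, and write $W=\RSU(t)$. For $0<d\le s_0$ choose a partition
$0=t_0<\dots<t_N=t$ with $d_i:=\ell(t_{i+1})-\ell(t_i)\le d$. Define
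\[
  E_0=B_s(\cR(0)),\qquad E_{i+1}=E_i\cup B_{s+d_i}(\cR(t_i)).
\]
By (ii), $E_{i+1}$ contains $B_s(\cR(t'))$ for every $t'\in[t_i,t_{i+1}]$. In
particular $E_i\supset B_s(\cR(t_i))$ for all $i$. So Lemma~\ref{lem:step}
applies at each step with $\cR(t_i)\ne\emptyset$, and the other steps change
nothing. Summation gives
\[
  \Per(E_N)\le a(E_N)\le a(E_0)+\gamma L,
\]
where $\gamma$ is the constant of the lemma for $s$ and $d$. Moreover,
\[
  B_s(W)\subset E_N\subset B_{s+d}(W).
\]
Since $W$ is compact, $E_N$ converges in measure to $B_s(W)$ as $d\to0$. Lower
semicontinuity of the perimeter and the bound for $a(E_0)$ from
Proposition~\ref{prop:parallel}(a) yield the first inequality in
\eqref{eq:per}. The case $s=0$ follows by letting $s\to0$.

The distance function of $W$ has a gradient of norm one almost everywhere
outside $W$. Thus the coarea formula gives
$|B_s(W)\setminus W|=\int_0^s\Per(B_\sigma(W))\,d\sigma\le\kappa s$.
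\end{proof}

\subsection{Bounded variation and error estimate in $L^1$}

By Proposition~\ref{prop:linear}, the following theorem applies to every system
of the form \eqref{eq:sys}.

\begin{Theorem}\label{thm:L1}
Let Assumptions~\ref{ass} be fulfilled, let $\kappa,s_0$ be as in
Theorem~\ref{thm:per}, and let $0<\eps\le s_0$.
\begin{enumerate}
\item[(a)] $T-t_f\in BV(\R^n)$, and $|DT|(\R^n)\le\kappa t_f$.
\item[(b)] If $\tR$ is any tube with
$\cR(t)\subset\tR(t)\subset B_\eps(\cR(t))$ for all $t\in I$, then
\[
  \norm{T-\widetilde T}_1\le\norm{T-T^\eps}_1\le\kappa t_f\,\eps .
\]
\item[(c)] Let $\tR$ also satisfy Assumptions~\ref{ass}, with constants
$\widetilde\kappa$ and $\widetilde s_0\ge\eps$. If
$\tR(t)\subset B_\eps(\cR(t))$ and $\cR(t)\subset B_\eps(\tR(t))$ for all
$t\in I$, then
\[
  \norm{T-\widetilde T}_1\le(\kappa+\widetilde\kappa)\,t_f\,\eps .
\]
\end{enumerate}
\end{Theorem}

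\begin{proof}
The first identity in \eqref{eq:layer} shows that $T-t_f$ is integrable and
that $|DT|(\R^n)\le\int_0^{t_f}\Per(\RSU(t))\,dt$. This proves (a). The second
identity and \eqref{eq:per} give $\norm{T-T^\eps}_1\le\kappa t_f\eps$. In (b)
we have $T^\eps\le\widetilde T\le T$, and the claim follows. In (c) we have
$T^\eps\le\widetilde T$ and $\widetilde T^\eps\le T$, so that
\[
  |T-\widetilde T|\le(T-T^\eps)+(\widetilde T-\widetilde T^\eps).
\]
It remains to apply (b) to both tubes.
\end{proof}

\begin{Remark}
Any approximating tube with a known bound for its Hausdorff error satisfies the
hypothesis of (b) after it has been enlarged by this bound. Closeness in the
Hausdorff distance alone is not enough. If $\cR(t)$ is a segment in the plane
moving transversally, then finitely many of its positions approximate the tube
arbitrarily well, but they cover only a null set.
\end{Remark}

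One consequence is that the minimum time problem is well posed in $L^1$ on the
whole class of linear systems without state constraints.

\begin{Corollary}\label{cor:data}
Consider two systems \eqref{eq:sys} with $X=\R^n$, for which the four
quantities in Proposition~\ref{prop:linear} are at most $M$. Then
\[
  \norm{T-\widetilde T}_1\le C\Big(\int_I\big(\norm{A-\widetilde A}
  +\norm{B-\widetilde B}\big)\,dt+\dH(U,\widetilde U)
  +\dH(\cS,\widetilde\cS)\Big),
\]
where $C$ depends only on $n$, $t_f$ and $M$.
\end{Corollary}

\begin{proof}
Denote the expression in brackets by $D$. Given a solution of one system,
project its initial value and its control onto the corresponding sets of the
other system. Gronwall's inequality gives $\dH(\cR(t),\tR(t))\le C'D$. If
$C'D\le\varrho$, apply Theorem~\ref{thm:L1}(c). Otherwise use
$\norm{T-\widetilde T}_1\le t_f\omega_n\varrho^n$.
\end{proof}

As $|T-\widetilde T|\le t_f$, Theorem~\ref{thm:L1} implies the error bound
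$O(\eps^{1/q})$ in $L^q$ for $1\le q<\infty$. The next example shows that in
general this bound cannot be improved, and that $BV$ cannot be replaced by
$SBV$.

\begin{Example}
Let $n=2$, $t_f=2\pi$, $U=\{0\}$, $X=\R^2$, and let $A$ generate the
counterclockwise rotation with unit speed. Choose a smooth, even,
$2\pi$-periodic function $g$ such that $g'\le0$ on $[0,\pi]$ and the zeros of
$g'$ in this interval form a nowhere dense set $Z$ of positive measure. For
small $c>0$, the set $\cS$ given in polar coordinates by $r\le1+cg(\theta)$ is
convex.

If $r=1+cg(\alpha)$ and $0<\alpha<\theta<\pi$, then $T=\theta-\alpha$. The
function $r\mapsto\alpha$ is continuous and monotone, and it maps the null set
$1+cg(Z)$ onto $Z$. Hence $DT$ has a nontrivial Cantor part. Furthermore,
$T=2\pi$ and $T^\eps\le\pi$ on the half annulus $0<r-1-cg(0)<\eps$,
$0<\theta<\pi$. Thus $\norm{T-T^\eps}_q\ge c'\eps^{1/q}$ with $c'>0$.
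\end{Example}

\subsection{Implementation and error estimate of a fully discrete method}

We now describe a method which needs neither nested sets nor a triangulation.
Let $X=\R^n$, and let $A,B$ be of class $C^{1,1}$ on $I$. With $\Psi=\Phi^{-1}$
and $G=\Psi B$, formula \eqref{eq:aumann} reads
\[
  \cR(t)=\Psi(t)^{-1}Q(t),\qquad Q(t)=\cS+\int_0^tG(s)U\,ds .
\]
As in \cite{BLem,BL1}, we combine a quadrature rule with supporting points. We
apply both to $Q(t)$ rather than to $\cR(t)$, so that the errors of the space
discretization do not accumulate over the time steps.

Let $h=t_f/N$ and $t_i=ih$. We assume that matrices $\Psi_i$ and $G_i$ with
\begin{equation}\label{eq:ode}
  \norm{\Psi_i-\Psi(t_i)}\le C_0h^2,\qquad
  \norm{G_i-G(t_i+h/2)}\le C_0h^2
\end{equation}
have been computed, e.g.~by a second order method for $\dot\Psi=-\Psi A$.

\begin{Algorithm}\label{alg}\mbox{}
\begin{enumerate}
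\item[step 1:] Choose a finite set $S^\Delta\subset S_{n-1}$ with
$\dH(S^\Delta,S_{n-1})\le\Delta$, and put $z_0^l=y(l,\cS)$ for $l\in S^\Delta$.
\item[step 2:] For $i=0,\dots,N-1$ and $l\in S^\Delta$ compute
\[
  z_{i+1}^l=z_i^l+h\,G_i\,y(G_i^\top l,U).
\]
Put $Q_i=\co\{z_i^l:l\in S^\Delta\}$ for $i=0,\dots,N$.
\item[step 3:] For $t=t_i+\lambda h$, $0\le\lambda\le1$, define
\[
  \cR_{h\Delta}(t)=\big((1-\lambda)\Psi_i+\lambda\Psi_{i+1}\big)^{-1}
  \big((1-\lambda)Q_i+\lambda Q_{i+1}\big).
\]
\item[step 4:] Let $T_{h\Delta}$ be the minimum time function of the tube
$\cR_{h\Delta}$.
\end{enumerate}
\end{Algorithm}

The evaluation of $T_{h\Delta}(x)$ requires at most $N$ linear programs. On the
$i$-th time interval one minimizes $\lambda$ subject to
\[
  (1-\lambda)\Psi_ix+\lambda\Psi_{i+1}x
  =\sum_l\big(\alpha_lz_i^l+\beta_lz_{i+1}^l\big),
\]
where $\alpha_l,\beta_l\ge0$, $\sum_l\alpha_l=1-\lambda$ and
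$\sum_l\beta_l=\lambda$. The first feasible program gives the value, and the
value is $t_f$ if none is feasible.

\begin{Theorem}\label{thm:alg}
Let $X=\R^n$, let $A,B\in C^{1,1}$, and let $U,\cS$ be arbitrary nonempty
convex compact sets. Assume \eqref{eq:ode}. Then, for small $h$ and $\Delta$,
\[
  \max_{t\in I}\dH\big(\cR(t),\cR_{h\Delta}(t)\big)\le C(h^2+\Delta),\qquad
  \norm{T-T_{h\Delta}}_1\le C(h^2+\Delta).
\]
The constant depends only on $n$, $t_f$, $C_0$, the $C^{1,1}$-norms of $A$ and
$B$, and bounds for $U$ and $\cS$.
\end{Theorem}

\begin{proof}
The estimate of the quadrature error is standard (cf.~\cite{V,BLem}), and we
recall the argument. For $l\in S_{n-1}$, the function
$\phi(s)=\max_{u\in U}\scal l{G(s)u}$ is a maximum of functions which are
bounded in $C^{1,1}$. It is therefore Lipschitz and semiconvex, and $\phi'$ has
bounded variation, uniformly in $l$. The error of the midpoint rule on one cell
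is at most $h^2/8$ times the variation of $\phi'$ on that cell. Hence the sets
$\widehat Q_i=\cS+h\sum_{j<i}G_jU$ satisfy $\dH(\widehat Q_i,Q(t_i))\le Ch^2$.

Supporting points add under Minkowski addition, so $z_i^l$ is a supporting
point of $\widehat Q_i$ in direction $l$. Proposition~\ref{prop:dirs} gives
$\dH(Q_i,\widehat Q_i)\le C\Delta$. The functions $\Psi$ and
$\delta^*(l,Q(\cdot))$ are bounded in $C^{1,1}$, uniformly in $l$. Thus the
linear interpolation in step~3 adds an error $O(h^2)$, and the interpolated
matrices have uniformly bounded inverses for small $h$. This proves the first
estimate.

Furthermore, $\norm{\Psi_{i+1}-\Psi_i}\le Ch$ and
$\dH(Q_i,Q_{i+1})\le\max_l\norm{z_{i+1}^l-z_i^l}\le Ch$. So the convex sets
$\cR_{h\Delta}(t)$ are bounded and Lipschitz in $t$, uniformly in $h$ and
$\Delta$. The second estimate now follows from Theorem~\ref{thm:L1}(c).
\end{proof}

\subsection{Error estimates for expanding reachable sets}

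For nondecreasing convex tubes, the error is controlled pointwise by the local
oscillation
\[
  \osc_\eps(x):=\sup_{B_\eps(x)}T-\min_{B_\eps(x)}T .
\]

\begin{Lemma}\label{lem:osc}
Let $\cR$ be a nondecreasing tube with values in $\cC(\R^n)$.
\begin{enumerate}
\item[(a)] If $\tR$ is a tube with values in $\cC(\R^n)$ and
$\dH(\cR(t),\tR(t))\le\eps$ for all $t$, then $|T-\widetilde T|\le\osc_\eps$.
\item[(b)] Let $\eps'=(1+\sqrt n)\eps$, and let $Z_\eps$ consist of the $2n$
vectors $\pm\sqrt n\,\eps e_j$. Then
\[
  \osc_\eps(x)\le\max_{z\in Z_\eps}\,(T-T^{\eps'})(x+z).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Clearly $\widetilde T\ge T^\eps$. Put $t=\sup_{B_\eps(x)}T$. If $t<t_f$,
then $B_\eps(x)\subset\cR(t)\subset B_\eps(\tR(t))$, and the cancellation law
gives $x\in\tR(t)$. So $\widetilde T(x)\le t$ in all cases. Thus both $T(x)$
and $\widetilde T(x)$ lie in $[T^\eps(x),t]$.

(b) The sublevel sets of $T$ are convex and $B_\eps(x)\subset\co(x+Z_\eps)$.
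Hence $\sup_{B_\eps(x)}T\le T(x+z)$ for some $z\in Z_\eps$. Since
$B_\eps(x)\subset B_{\eps'}(x+z)$, we also have $T^\eps(x)\ge T^{\eps'}(x+z)$.
\end{proof}

\begin{Remark}\label{rem:BL}
The lemma also applies to the method of Baier and Le. Let the reachable sets of
\eqref{eq:sys} be nondecreasing. On a grid of $I$ with step $\Delta t$, let
$P_i$ be convex polytopes with $\dH(P_i,\cR(t_i))\le\eps$. Let $\widehat T$ be
a measurable function on $\Omega=\bigcup_iP_i$ which differs from
$\min\{t_i:x\in P_i\}$ by at most $\Delta t$. This holds for the interpolant in
\cite[Algorithm~3.4]{BL1}, whose simplices lie between consecutive polytopes.
Rounding $t$ up to the grid in the proof of (a), we get
$|T-\widehat T|\le2\Delta t+\osc_\eps$ on $\Omega$. By (b) and
Theorem~\ref{thm:L1}(b), for small $\eps$,
\[
  \norm{T-\widehat T}_{L^1(\Omega)}\le C(\Delta t+\eps).
\]
Neither the modulus of continuity of $T$ nor the size of the simplices enters.
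\end{Remark}

For $q>1$ we need the distribution of the error. We first estimate the volume
of a difference of convex sets in a way that keeps track of the normal
directions. We write $\xi_+=\max\{\xi,0\}$.

\begin{Lemma}\label{lem:diff}
Let $K_0,K_1\in\cC(\R^n)$ and $K_\lambda=(1-\lambda)K_0+\lambda K_1$. Then
\[
  |K_1\setminus K_0|\le\int_0^1\int_{S_{n-1}}
  \big(\delta^*(l,K_1)-\delta^*(l,K_0)\big)_+\,d\mu_{K_\lambda}(l)\,d\lambda .
\]
\end{Lemma}

\begin{proof}
Both sides are continuous in $(K_0,K_1)$, the right one by
Proposition~\ref{prop:area}. So we may assume that $K_0$ and $K_1$ are
polytopes with interior points. Let $l^j$ be the outer unit normals of the
facets of $K_0+K_1$, and put $\alpha_j=\delta^*(l^j,K_0)$,
$\beta_j=\delta^*(l^j,K_1)$. For all $\lambda\in[0,1]$,
\[
  K_\lambda=\{x:\scal{l^j}x\le(1-\lambda)\alpha_j+\lambda\beta_j
  \text{ for all }j\}.
\]
Let $F_j(\lambda)$ be the face of $K_\lambda$ with normal $l^j$. Given
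$x\in K_1\setminus K_0$, take the least $\lambda$ with $x\in K_\lambda$. Some
inequality is active at $\lambda$ and violated for smaller parameters. For its
index we have $\beta_j>\alpha_j$ and $x\in F_j(\lambda)$. For fixed $j$ the
faces $F_j(\lambda)$ lie in parallel hyperplanes. By Fubini's theorem their
union has the volume $(\beta_j-\alpha_j)\int_0^1\Hm(F_j(\lambda))\,d\lambda$.
Summing over the indices with $\beta_j>\alpha_j$ gives the claim.
\end{proof}

In the rest of this subsection $G$ is a continuous $n\times m$ matrix function
on $I$, $0\in U\in\cC(\R^m)$, and
\begin{equation}\label{eq:G}
  \cR(t)=\int_0^tG(s)U\,ds,\qquad H(s,l):=\delta^*(l,G(s)U)\ge0 .
\end{equation}
For \eqref{eq:sys} with constant coefficients, $\cS=\{0\}$ and $X=\R^n$, this
holds with $G(s)=e^{As}B$. Time-varying systems with the origin as target and a
prescribed initial time lead to the same form by Remark~\ref{rem:examples}.

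The number $H(t,l)$ is the speed of the supporting hyperplane of $\cR(t)$ with
normal $l$. The next proposition bounds the error in terms of these speeds, one
direction at a time.

\begin{Proposition}\label{prop:reduction}
Let $\cR$ be given by \eqref{eq:G}, and let $\mu$ be the surface area measure
of $B_1(\cR(t_f))$. For $0<\eps\le1$ and $\theta>0$,
\[
  \big|\{T-T^\eps>2\theta\}\big|\le\int_{S_{n-1}}\int_0^{t_f}
  \Big(\frac\eps\theta-H(s,l)\Big)_+ds\,d\mu(l).
\]
\end{Proposition}

\begin{proof}
Let $E=\{T-T^\eps>2\theta\}$. We may assume $\theta<t_f$. If $x\in E$ and
$t\in[T^\eps(x),T^\eps(x)+\theta]$, then $t+\theta<t_f$ and
$x\in B_\eps(\cR(t))\setminus\cR(t+\theta)$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
  \theta|E|\le\int_0^{t_f-\theta}
  \big|B_\eps(\cR(t))\setminus\cR(t+\theta)\big|\,dt .
\end{equation}
We apply Lemma~\ref{lem:diff} to $K_0=\cR(t+\theta)$ and $K_1=B_\eps(\cR(t))$.
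With $Y=\int_t^{t+\theta}G(s)U\,ds$ we have
$K_\lambda=\cR(t)+(1-\lambda)Y+B_{\lambda\eps}(0)$, and therefore
\[
  B_1(\cR(t_f))=K_\lambda+\lambda Y+\int_{t+\theta}^{t_f}G(s)U\,ds
  +B_{1-\lambda\eps}(0).
\]
By Proposition~\ref{prop:area}, $\mu_{K_\lambda}\le\mu$ for all $\lambda$ and
$t$. Consequently,
\begin{align*}
  |K_1\setminus K_0|
  &\le\int_{S_{n-1}}\Big(\eps-\int_t^{t+\theta}H(s,l)\,ds\Big)_+d\mu(l)\\
  &\le\int_{S_{n-1}}\int_t^{t+\theta}
  \Big(\frac\eps\theta-H(s,l)\Big)_+ds\,d\mu(l).
\end{align*}
Insert this in \eqref{eq:fubini}. Each $s$ belongs to $[t,t+\theta]$ for a set
of times $t$ of length at most $\theta$, and the claim follows.
\end{proof}

\begin{Assumption}\label{ass:rank}
The tube is given by \eqref{eq:G} with $0\in\inter U$. For some $k\ge2$, the
function $G$ is of class $C^k$ and
\[
  \rk\big[G(s),G'(s),\dots,G^{(k-1)}(s)\big]=n\qquad\text{for all }s\in I .
\]
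\end{Assumption}

For $G(s)=e^{As}B$ this is Kalman's condition $\rk[B,AB,\dots,A^{k-1}B]=n$. We
put $k'=k/(k-1)$ and
\[
  \varphi_{k,q}(\eps)=
  \begin{cases}
    \eps & \text{if } 1\le q<k',\\
    \eps\,|\log\eps|^{1/k'} & \text{if } q=k',\\
    \eps^{\frac1k+\frac1q} & \text{if } k'<q\le\infty .
  \end{cases}
\]

\begin{Theorem}\label{thm:Lq}
Let Assumptions~\ref{ass:rank} be fulfilled.
\begin{enumerate}
\item[(a)] $T-t_f\in W^{1,q}(\R^n)$ for $1\le q<k'$, and
$|\{\norm{\nabla T}>\lambda\}|\le C\lambda^{-k'}$ for all $\lambda>0$.
\item[(b)] Let $1\le q\le\infty$, and let $\eps>0$ be sufficiently small. Every
tube $\tR$ with values in $\cC(\R^n)$ and $\dH(\cR(t),\tR(t))\le\eps$ on $I$
satisfies
\[
  \norm{T-\widetilde T}_q\le C_q\,\varphi_{k,q}(\eps),
\]
where $C_q$ does not depend on $\eps$ or $\tR$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We begin with the sublevel set estimate
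\begin{equation}\label{eq:sublevel}
  \big|\{s\in I:H(s,l)\le\eta\}\big|\le C\eta^{1/(k-1)}
  \qquad(l\in S_{n-1},\ \eta>0),
\end{equation}
which is of a well-known type (see e.g.~\cite{CCW}). It suffices to consider
small $\eta$. As $0\in\inter U$, we have $H(s,l)\ge c\norm{G(s)^\top l}$. By
the rank condition, compactness and the bound on $G^{(k)}$, there are $c_0>0$
and a finite partition of $I$ with the following property. For each $l$ and
each interval of the partition, there are a component $g$ of $G^\top l$ and an
index $j\le k-1$ such that $|g^{(j)}|\ge c_0$ on that interval.

If $j=0$, the set $\{|g|\le\eta\}$ does not meet the interval for $\eta<c_0$.
If $j\ge1$ and this set has measure $\beta>0$ in the interval, then it contains
$j+1$ points with mutual distances at least $\beta/j$. The divided difference
of $g$ at these points gives $c_0/j!\le(j+1)\eta(j/\beta)^j$. Hence
$\beta\le C\eta^{1/j}$, and \eqref{eq:sublevel} follows.

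Choose $\eta$ so that the right-hand side of \eqref{eq:sublevel} equals
$\theta/2$. This gives $\int_t^{t+\theta}H(s,l)\,ds\ge c\theta^k$, that is,
$B_{c\theta^k}(\cR(t))\subset\cR(t+\theta)$ whenever $t+\theta\le t_f$. We thus
recover the classical H\"older estimate $T-T^\eps\le C\eps^{1/k}$. On the other
hand, Proposition~\ref{prop:reduction} and \eqref{eq:sublevel} give
\[
  \big|\{T-T^\eps>2\theta\}\big|
  \le C\,\frac\eps\theta\Big(\frac\eps\theta\Big)^{1/(k-1)}
  =C\Big(\frac\eps\theta\Big)^{k'} .
\]
The function $\osc_\eps$ vanishes outside $B_\eps(\cR(t_f))$. So
Lemma~\ref{lem:osc}(b) yields, for small $\eps$ and all $\theta>0$,
\begin{equation}\label{eq:weak}
  \osc_\eps\le C\eps^{1/k},\qquad
  \big|\{\osc_\eps>\theta\}\big|\le C\min\{1,(\eps/\theta)^{k'}\}.
\end{equation}
For $q<\infty$ it follows that
\[
  \norm{\osc_\eps}_q^q\le C_q\Big(\eps^q+\eps^{k'}
  \int_\eps^{C\eps^{1/k}}\theta^{q-k'-1}\,d\theta\Big)
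  \le C_q\,\varphi_{k,q}(\eps)^q ,
\]
where we used $k'+(q-k')/k=1+q/k$ in the case $q>k'$. For $q=\infty$ the
corresponding bound is contained in \eqref{eq:weak}. Lemma~\ref{lem:osc}(a) now
proves (b).

For (a), observe that $|T(x+\eps e_j)-T(x)|\le\osc_\eps(x)$. Hence the
difference quotients of $T$ are bounded in $L^q$ for $1<q<k'$. Since $T-t_f$ is
bounded and has compact support, it belongs to $W^{1,q}$ for $1\le q<k'$. Along
a sequence $\eps\to0$ the difference quotients converge almost everywhere.
Fatou's lemma and \eqref{eq:weak} with $\theta=\lambda\eps$ give
$|\{|\partial_jT|>\lambda\}|\le C\lambda^{-k'}$.
\end{proof}

\begin{Remark}
For a time-invariant system with $\cS=\{0\}$ which satisfies
Assumptions~\ref{ass:rank}, Algorithm~\ref{alg} with $\Delta=h^2$ has the
$L^q$-error $O(\varphi_{k,q}(h^2))$. By Remark~\ref{rem:BL}, the method of
\cite{BL1} has the error $O(\Delta t+\varphi_{k,q}(h^p))$ if its polytopes have
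Hausdorff error $O(h^p)$. For $q=\infty$ the second term is the term $h^{p/k}$
found there.
\end{Remark}

\subsection{Sharpness of the estimates}

We show that Theorem~\ref{thm:Lq} is optimal already for constant coefficients.
Fix $k\ge2$, put $N=k+1$ and $n=N+1$, and consider the chain of integrators
\begin{equation}\label{eq:example}
\begin{gathered}
  \dot y_0=u_1,\qquad \dot y_1=y_0+\frac{2u_2}N,\qquad
  \dot y_2=y_1+\frac{u_3}{N(N-1)},\\
  \dot y_j=y_{j-1}\quad(3\le j\le N),
\end{gathered}
\end{equation}
with $\cS=\{0\}$, $X=\R^n$ and $t_f=21$. We identify a control value with the
symmetric matrix $u=\left(\begin{smallmatrix}u_1&u_2\\u_2&u_3
\end{smallmatrix}\right)$, and let $U$ consist of the matrices with both
eigenvalues in $[-1,1]$. This is a double cone in $\R^3$ with $0$ in its
interior. Kalman's condition holds with index $k$ and with no smaller index.

We compare the reachable sets with two approximations:
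\begin{enumerate}
\item[(I)] the sets $\tR(t)=(1-\eps)\cR(t)$;
\item[(II)] the set-valued midpoint rule $\tR(t)=\int_0^te^{As_h}BU\,ds$, where
$s_h$ is the midpoint of the cell $[ih,(i+1)h)$ containing $s$. In this case we
put $\eps=h^2$.
\end{enumerate}
Both are nondecreasing convex tubes with Hausdorff error $O(\eps)$. For (II)
this follows as in the proof of Theorem~\ref{thm:alg}, since an incomplete last
cell contributes only $O(h^2)$.

\begin{Theorem}\label{thm:sharp}
For the system \eqref{eq:example} and for each of the approximations (I) and
(II) we have
\[
  \norm{T-\widetilde T}_q\ge c_q\,\varphi_{k,q}(\eps)
\]
for every $1\le q\le\infty$ and all sufficiently small $\eps$, with $c_q>0$.
Moreover, $\nabla T\notin L^{k'}(\R^n)$.
\end{Theorem}

\begin{proof}
The idea is that the reachable sets have faces of dimension $n-2$ along a curve
of normals, and that the speed $H$ vanishes to order $k-1$ on this curve. We
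divide the proof into five steps.

\smallskip\noindent\emph{Step 1: the normals.}
We identify covectors with polynomials $P$ of degree at most $N$ through
$\scal Py=\sum_{j=0}^NP^{(j)}(0)y_j$. Then $A^\top$ acts by differentiation,
and
\begin{gather*}
  \scal P{e^{As}Bu}=\tr\big(M_P(s)u\big),\\
  M_P=\begin{pmatrix}P&P'/N\\P'/N&P''/(N(N-1))\end{pmatrix}.
\end{gather*}
Therefore $H(s,P)$ is the sum of the absolute values of the eigenvalues of
$M_P(s)$. Put $P_{\tau,j}(s)=(\tau-s)^j$ and $P_\tau=P_{\tau,N}$. With
$\sigma=\tau-s$ and $v=(\sigma,-1)^\top$ we have
$M_{P_\tau}(s)=\sigma^{k-1}vv^\top$. Hence
\begin{equation}\label{eq:f}
  \delta^*(P_\tau,\cR(t))=\int_0^tf(\tau-s)\,ds,\qquad
  f(\sigma):=|\sigma|^{k-1}+|\sigma|^{k+1}.
\end{equation}
For $w=(1,\sigma)^\top$, a direct computation gives
\begin{equation}\label{eq:cj}
  w^\top M_{P_{\tau,j}}(s)\,w=c_j\sigma^j,\qquad
  c_j=\frac{(N-j)(N-1-j)}{N(N-1)} .
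\end{equation}
Thus $c_j>0$ for $j\le N-2$, and $c_{N-1}=c_N=0$.

\smallskip\noindent\emph{Step 2: the faces.}
Let $0<t\le\tau$ and $\bar x(t)=\int_0^te^{As}BI_2\,ds$, where $I_2\in U$ is
the identity matrix. Since $M_{P_\tau}(s)$ is positive semidefinite for
$s\le\tau$, we have $\scal{P_\tau}{\bar x(t)}=\delta^*(P_\tau,\cR(t))$. For
$b=(b_0,\dots,b_{N-2})$ define $\zeta(\tau,b)\in\R^n$ by
\begin{equation}\label{eq:zeta}
  \scal{P_{\tau,j}}{\zeta(\tau,b)}=
  \begin{cases}b_j&\text{if }j\le N-2,\\0&\text{if }j=N-1,N,\end{cases}
\end{equation}
and put $\Xi(t,\tau,b)=\bar x(t)-\zeta(\tau,b)$.

The matrix $I_2-\psi(s)ww^\top$ belongs to $U$ if
$0\le\psi(s)\le2/(1+\sigma^2)$. By \eqref{eq:cj}, $\Xi(t,\tau,b)\in\cR(t)$ for
all $b$ in
\[
  D(t,\tau)=\Big\{\Big(c_j\int_0^t\psi(s)(\tau-s)^jds\Big)_{j\le N-2}:
  0\le\psi(s)\le\frac2{1+(\tau-s)^2}\Big\}.
\]
This set is convex and compact, lies in the nonnegative orthant and depends
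continuously on $(t,\tau)$. It has interior points, because the powers
$(\tau-s)^j$ are linearly independent. Fix a closed ball
$D_0\subset\inter D(20,20)$ of positive radius. Then $b_{N-2}\ge c>0$ on $D_0$.
By the cancellation law there is $\eta\in(0,1/8]$ such that
$D_0\subset D(t,\tau)$ for all parameters in
\[
  \Pi=\{(t,\tau,b):20-\eta\le t\le20,\ 0\le\tau-t\le\eta,\ b\in D_0\}.
\]
For $(t,\tau,b)\in\Pi$ the point $x=\Xi(t,\tau,b)$ satisfies
\begin{equation}\label{eq:face}
  x\in\cR(t),\qquad \scal{P_\tau}x=\delta^*(P_\tau,\cR(t)).
\end{equation}
As \eqref{eq:f} is strictly increasing in $t$, it follows that $T(x)=t$.

\smallskip\noindent\emph{Step 3: the volume swept by the faces.}
We express the derivative of $\Xi$ at $(t,\tau,b)$ in the coordinates
$y\mapsto\scal{P_{\tau,j}}y$. This linear change of coordinates has a constant
nonzero determinant. Differentiating \eqref{eq:zeta} gives
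$\scal{P_{\tau,j}}{\partial_\tau\zeta}=-j\scal{P_{\tau,j-1}}\zeta$ for
$j\ge1$. With the rows $j=N$, $j=N-1$, $j\le N-2$ and the columns $t,\tau,b$,
the derivative is therefore
\[
  \begin{pmatrix}
    f(\tau-t)&0&0\\
    *&(N-1)b_{N-2}&0\\
    *&*&-I_{N-1}
  \end{pmatrix}.
\]
So $|\det D\Xi|\ge c(\tau-t)^{k-1}$ on $\Pi$.

Each $x$ has at most $N$ preimages in $\Pi$. Indeed, $t=T(x)$, and $\tau$ is a
zero of the polynomial $\tau'\mapsto\scal{P_{\tau'}}{\bar x(t)-x}$ of degree at
most $N$. This polynomial is not identically zero, since the $P_{\tau'}$ span
all covectors and $\bar x(t)\ne x$. Finally, $t$ and $\tau$ determine $b$. By
the area formula, every Borel function $F\ge0$ satisfies
\begin{equation}\label{eq:areaformula}
  \int_{\R^n}F\,dx\ge c\int_\Pi F(\Xi(t,\tau,b))\,(\tau-t)^{k-1}\,dt\,d\tau\,db .
\end{equation}

\smallskip\noindent\emph{Step 4: the error of the support function.}
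We claim that both approximations satisfy, for small $\eps$,
\begin{equation}\label{eq:deficit}
  \delta^*(P_\tau,\tR(t'))\le\delta^*(P_\tau,\cR(t'))-\eps
  \qquad\text{for }t',\tau\in[20-\eta,20+\eta].
\end{equation}
For (I) this holds because the integral \eqref{eq:f} exceeds $1$.

For (II) the left-hand side equals $\int_0^{t'}f(\tau-s_h)\,ds$. Let $h\le1/2$.
The function $f$ is convex, so the midpoint rule does not overestimate on any
complete cell. The complete cells in $[0,1]$ have total length at least $1/2$.
On them $\tau-s\ge18$, and hence $f''\ge18k(k+1)\ge54k$. These cells therefore
produce a deficit of at least $\frac12\cdot\frac{54k}{24}h^2>kh^2$. On the
incomplete last cell we have $|\tau-s|\le1$, and $f$ has Lipschitz constant
$2k$ on $[-1,1]$. So this cell produces an excess of at most $kh^2/2$. As
$k\ge2$, \eqref{eq:deficit} follows.

\smallskip\noindent\emph{Step 5: conclusion.}
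Let $x=\Xi(t,\tau,b)$ with $(t,\tau,b)\in\Pi$ and $\sigma=\tau-t>0$. Put
\[
  \theta=\tfrac14\min\{\eps\sigma^{1-k},\eps^{1/k}\},
\]
which is at most $\eta$ for small $\eps$. Then
\[
  \int_t^{t+\theta}f(\tau-s)\,ds\le2\theta\max\{\sigma,\theta\}^{k-1}
  \le\frac\eps2 .
\]
By \eqref{eq:f}, \eqref{eq:face} and \eqref{eq:deficit}, we get
$\delta^*(P_\tau,\tR(t+\theta))<\scal{P_\tau}x$. Since $\tR$ is nondecreasing,
this implies $\widetilde T(x)-T(x)\ge\theta$. For $q<\infty$,
\eqref{eq:areaformula} now gives
\begin{align*}
  \norm{T-\widetilde T}_q^q
  &\ge c\int_0^\eta\min\{\eps\sigma^{1-k},\eps^{1/k}\}^q\,\sigma^{k-1}\,d\sigma\\
  &=c\Big(\frac{\eps^{1+q/k}}k
   +\eps^q\int_{\eps^{1/k}}^\eta\sigma^{-(k-1)(q-1)}\,d\sigma\Big).
\end{align*}
The first term proves the lower bound for $q>k'$. The second one proves it for
$q\le k'$, since $(k-1)(k'-1)=1$. For $q=\infty$, note that the points with
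$0<\sigma\le\eps^{1/k}$ form a set of positive measure on which
$\widetilde T-T\ge\eps^{1/k}/4$.

Finally, in case (I) we have $\widetilde T(x)=T(x/(1-\eps))$, and $\nabla T$
has compact support. If $\nabla T$ were in $L^{k'}$, integration along rays
would give $\norm{T-\widetilde T}_{k'}\le C\eps$. This contradicts the lower
bound $c\,\eps|\log\eps|^{1/k'}$.
\end{proof}

\begin{Remark}
For $q=\infty$ the theorem shows that the order $p/k$ of \cite{BL1} is attained
by a method of order $p=2$. Since $k'\to1$ as $k\to\infty$, it also shows that
no space $W^{1,q}$ with $q>1$ contains the functions $T-t_f$ of all
controllable time-invariant systems with $\cS=\{0\}$ and $0\in\inter U$. The
sharpness refers to this class of systems as a whole. A particular system can
be more regular than Theorem~\ref{thm:Lq} guarantees.
\end{Remark}

\end{document}
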